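# Trading Wasserstein Radius for Attack Strength in Distributionally and Adversarially Robust Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversarially trained classifier can be protected against overfitting by placing a Wasserstein ball around the empirical distribution, or by training against a stronger attack than it will face. We ask how much of the first protection the second can replace. Consider logistic regression with $N$ samples in the Euclidean unit ball, and let the training attack exceed the test attack by $\delta$. We show that the smallest type-1 Wasserstein radius for which the training objective bounds the true adversarial loss of every classifier, in every dimension and with confidence $1-\eta$, is of order
$$\min\Big\{1,\ \sqrt{\tfrac{\log(1/\eta)}{N}},\ \tfrac{\log(1/\eta)+\log(e+N\delta^2)}{N\delta}\Big\}.$$
The upper bound holds for all attack strengths, and the lower bound for all strengths below absolute constants. A stronger attack therefore takes the radius below the $N^{-1/2}$ rate of existing guarantees, down to $\log N/N$, but does not make the ball unnecessary. The proof also gives a dimension-free uniform bound for the conditional value-at-risk of linear projections, with the sharp dependence on the tail probability.

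## 1 INTRODUCTION

Empirical risk minimization can fail at test time because the sample is finite, or because an adversary perturbs the test features. *Distributionally robust optimization* (DRO) addresses the first problem by minimizing the worst expected loss over an ambiguity set. *Adversarially robust optimization* (ARO) addresses the second by attacking the training instances.

Selvi et al. (2025) combine the two for logistic regression (LR). Their model DR-ARO minimizes the loss under attacks of strength $\alpha$, in the worst case over a type-1 Wasserstein ball of radius $\varepsilon$. For a large enough radius, its objective is a *certificate*, that is, a high-confidence upper bound on the true adversarial loss. Large balls are conservative, so the authors shrink the ambiguity set by intersecting it with a second ball built from auxiliary data.

They also consider a simpler alternative, which drops the ball and trains against an attack of strength $\alpha+\delta$. They argue against it, and in their experiments it improves on ARO but not on DR-ARO. This comparison treats $\delta$ and $\varepsilon$ as competitors, although the same convex problem accepts both. We therefore ask: *if the training attack is strengthened by $\delta$, how small can the ball be while the certificate survives?*

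Our main contribution answers this question up to absolute constants. Nothing is gained until $\delta$ reaches the order $N^{-1/2}$. From there on the frontier is the hyperbola $\varepsilon\delta\approx 1/N$, with one logarithmic factor that we show to be necessary. The ball can thus be made polynomially smaller without auxiliary data. Moreover, $\delta$ can be chosen on the training set at no cost. On robustly separable data this gives certified losses of order $1/N$ up to logarithms, whereas no certificate with $\delta=0$ falls below the order $N^{-1/2}$.

Section 2 reviews related work, and Section 3 fixes the model. Section 4 defines valid radii and gives two obstructions. Section 5 contains the main result, and Section 6 its consequences. All proofs are in the appendices.

## 2 RELATED WORK

**Radii in Wasserstein DRO.** A ball that contains the true distribution generally needs a radius of order $N^{-1/n}$ in dimension $n\ge3$ (Fournier and Guillin, 2015). This is the calibration analyzed by Selvi et al. (2025). Radii of order $N^{-1/2}$, up to logarithms and complexity factors, suffice for a certificate. This was shown for linear models by Shafieezadeh-Abadeh et al. (2019), and in wider settings by Gao (2023), Azizian et al. (2023) and Le and Malick (2024). These results train and certify the same loss, which is the case $\delta=0$ here. Bennouna et al. (2023) combine attacks with Kullback–Leibler ambiguity. We know of no earlier result on how a stronger attack lowers the required Wasserstein radius.

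**Tolerance and margins.** Training against enlarged perturbation sets appears in tolerant robust learning (Ashtiani et al., 2023; Bhattacharjee et al., 2023), which concerns the zero-one loss and has dimension-dependent bounds. Technically closest to us are the margin bounds for halfspaces of Grønlund et al. (2020), made tight by Larsen and Schalburg (2025). They contain the same logarithm, and our Proposition 2 adapts the unseen-coordinate construction behind their lower bound. Those bounds also concern the zero-one loss. Integrating them over thresholds to reach a convex loss gives a radius of order $1/(N\delta^3)$ up to logarithms, while the correct order is $1/(N\delta)$.

**Conditional value-at-risk.** For tail probability $\pi$, contraction arguments give uniform deviations of order $1/(\pi\sqrt N)$ (Lee et al., 2020). A square-root dependence on $\pi$ is available in PAC-Bayesian form, with a divergence term (Mhammedi et al., 2020). Molchanov and Turin (2021) treat all linear projections through a net whose size depends on the dimension. Corollary 2 has the square-root dependence and is both uniform and dimension-free.

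**Techniques.** We use offset symmetrization (Liang et al., 2015), chaining with mutual information (Asadi et al., 2018), and the stability of strongly convex problems (Bousquet and Elisseeff, 2002). We encode vectors by perceptron steps, as Zhang (2002) does, and randomize the steps in the manner of Strohmer and Vershynin (2009). Sharing one squared-norm budget among all scales is the idea of the ellipsoid theorem (Talagrand, 2014). Our technical work lies in Lemmas 1–3, which combine these ideas without losing any factor that depends on the number of scales.

## 3 PRELIMINARIES

Instances are pairs $(x,y)\in\mathbb R^n\times\{-1,+1\}$. The empirical distribution $\mathbb P_N$ is built from $N\ge2$ independent samples of an unknown distribution $\mathbb P^0$. We fix $\eta\in(0,1/20]$ and write $H=\log(1/\eta)$.

**Adversarial loss.** Let $\varphi(s)=\log(1+e^s)$. The worst logistic loss of $\beta\in\mathbb R^n$ under an $\ell_p$-attack of strength $\alpha$, and its true expectation, are
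$$\ell^\alpha_\beta(x,y)=\varphi\big(-y\beta^\top x+\alpha\|\beta\|_{p^\star}\big),\qquad R_\alpha(\beta)=\mathbb E_{\mathbb P^0}[\ell^\alpha_\beta].$$

**Distributional robustness.** Let $\mathfrak B_\varepsilon(\mathbb P_N)$ be the type-1 Wasserstein ball for the metric $\|x-x'\|_q+\kappa\,\mathbb 1[y\ne y']$. Problem DR-ARO minimizes over $\beta$ the objective
$$\mathrm{DR}_{\alpha,\varepsilon}(\beta)=\sup_{\mathbb Q\in\mathfrak B_\varepsilon(\mathbb P_N)}\mathbb E_{\mathbb Q}[\ell^\alpha_\beta].$$

Unless stated otherwise, we work under the following normalization.

**Assumption 1.** We have $p=q=2$, $\kappa\ge2$, and $\|x\|_2\le1$ almost surely under $\mathbb P^0$.

The next identity is the familiar link between DRO and regularization (Shafieezadeh-Abadeh et al., 2019).

**Observation 1.** *We have $\mathrm{DR}_{\alpha,\varepsilon}(\beta)=\mathbb E_{\mathbb P_N}[\ell^\alpha_\beta]+\varepsilon\|\beta\|_{q^\star}$. The inequality "$\ge$" holds without Assumption 1.*

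## 4 CERTIFICATES UNDER A STRENGTHENED ATTACK

We train against strength $\alpha+\delta$ and test against strength $\alpha$.

**Definition 1.** A radius $\varepsilon$ is *valid* for $(\alpha,\delta)$ if, for every $n$ and every $\mathbb P^0$ satisfying Assumption 1, with probability at least $1-\eta$,
$$R_\alpha(\beta)\le \mathrm{DR}_{\alpha+\delta,\varepsilon}(\beta)\qquad\forall\beta\in\mathbb R^n.\tag{Cert}$$
The infimum of the valid radii is denoted by $\varepsilon^\star(\alpha,\delta)$.

There are two obstructions to validity. The first occurs with a single feature, even if only the optimal classifier has to be certified.

**Proposition 1.** *Let $0\le\alpha\le1/4$ and $0\le\delta\le1/8$. There is a distribution $\mathbb P^0$ with $n=1$ such that, whenever*
$$0<\varepsilon<\tfrac1{384}\min\big\{1,\ \sqrt{H/N},\ H/(N\delta)\big\},$$
*with probability greater than $\eta$ every minimizer of $\mathrm{DR}_{\alpha+\delta,\varepsilon}$ violates the inequality in* (Cert).

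In particular $\varepsilon=0$ is not valid in this range, which supports the reservation of Selvi et al. (2025) about using a stronger attack alone. The second obstruction is high-dimensional.

**Proposition 2.** *Let $0\le\alpha\le1/4$ and $N^{-1/2}\le\delta\le1/8$. Then $\varepsilon^\star(\alpha,\delta)\ge\log(e+N\delta^2)/(256N\delta)$.*

## 5 MAIN RESULT

We now show that there is no other obstruction. Define
$$\psi(\delta)=\min\Big\{1,\ \sqrt{\frac HN},\ \frac{H+\log(e+N\delta^2)}{N\delta}\Big\}.$$
The logistic loss is a mixture of hinge functions, and strengthening the attack shifts each of them by $\delta$. The problem thus reduces to the following inequality.

**Proposition 3.** *Let $Z$ be a random vector in the Euclidean unit ball. With probability at least $1-\eta$ over $N$ independent copies of $Z$,*
$$\mathbb E_\mu(u^\top Z-t)_+\le\mathbb E_\nu(u^\top Z-t+\delta)_++C\psi(\delta)$$
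*for all $\|u\|_2\le1$, $t\in\mathbb R$ and $\delta\ge0$. Here $(\mu,\nu)$ are the true and the empirical law of $Z$, in either order, and $C$ is an absolute constant.*

The shift provides a credit of $\delta$ for each sample above the threshold $t$. The difficulty is that this active set varies with $u$. We reveal it scale by scale, while tracking the value of a strongly concave problem on the part revealed so far. Each change of the set costs a small multiple of $\delta$, which the credit absorbs. The remaining cost is the information needed to describe $u$, and a spectral encoding bounds it over all scales by a single logarithm.

**Theorem 1 (main).** *There is an absolute constant $C_0$ such that the following hold with $\varepsilon(\delta)=C_0\psi(\delta)$.*

*(i) With probability at least $1-\eta$, simultaneously for all $\alpha,\delta\ge0$ and $\beta\in\mathbb R^n$,*
$$R_\alpha(\beta)\le\mathrm{DR}_{\alpha+\delta,\,\varepsilon(\delta)}(\beta)\le R_{\alpha+2\delta}(\beta)+2\varepsilon(\delta)\|\beta\|_2.$$

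*(ii) For $0\le\alpha\le1/4$ and $0\le\delta\le1/8$,*
$$\psi(\delta)/768\le\varepsilon^\star(\alpha,\delta)\le C_0\,\psi(\delta).$$

The certificate has no residual term and needs no bound on $\beta$. At fixed confidence, the choice $\delta=N^{-1/4}$ needs a radius of order $N^{-3/4}\log N$, and a small constant $\delta$ needs one of order $N^{-1}\log N$.

**Remark 1.** By Observation 1, the first inequality in (i) holds for every $\kappa>0$. It also holds for every $q$ after multiplying the radius by $n^{(1/q-1/2)_+}$. For features bounded by $B$, rescaling gives the radius $B\,\varepsilon(\delta/B)$.

The hyperbola remains sufficient for other attacks, including $\ell_\infty$-attacks. We do not claim that the logarithms below are sharp.

**Proposition 4.** *Replace Assumption 1 by $p=q\in[2,\infty]$ and $\|x\|_p\le1$, and let $\bar p=\min\{p,\,2+\log n\}$. For each $\delta>0$, with probability at least $1-\eta$,* (Cert) *holds for all $\alpha\ge0$ with $\varepsilon=C(\bar p\log N+H)/(N\delta)$.*

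## 6 SETTING THE ATTACK STRENGTH

**Choosing $\delta$ from the data.** Theorem 1(i) is simultaneous in $\delta$. One may therefore minimize the certificate over $\delta$ on the training set itself.

**Corollary 1.** *Let $\Lambda=\log(N/\eta)$. On the event of Theorem 1(i),*
$$\inf_{\beta,\ \delta\ge0}\mathrm{DR}_{\alpha+\delta,\,\varepsilon(\delta)}(\beta)\le\inf_\beta\Big\{R_\alpha(\beta)+C\|\beta\|_2\sqrt{\frac{R_\alpha(\beta)\Lambda}N}+\frac{C\|\beta\|_2^2\Lambda}N\Big\}.$$

The right-hand side has the form of the optimistic rates of Srebro et al. (2010). The point here is that the DR-ARO objective itself attains it, which is impossible with $\delta=0$. Indeed, for $\alpha\le1/4$, $\delta=0$ and any valid $\varepsilon$, the optimal value on every dataset is at least
$$\inf_{b\ge0}\{\varphi(-b)+\varepsilon b\}\ge\min\{\varphi(-1),\varepsilon\}\ge cN^{-1/2}.$$
In contrast, suppose that $yu^\top x\ge\alpha+\gamma$ almost surely for some unit vector $u$ and some $\gamma>0$. Taking $\beta=\gamma^{-1}(\log N)u$ in Corollary 1 gives a certificate of size $O(\Lambda\log^2N/(\gamma^2N))$.

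**Choosing $\delta$ for a tail probability.** For $\pi\in(0,1]$, let $\mathrm{CVaR}_\pi(X)=\inf_t\{t+\mathbb E(X-t)_+/\pi\}$, and let $\widehat{\mathrm{CVaR}}_\pi$ be its empirical version. Optimizing $\delta$ in Proposition 3 gives a bound that involves no attacks.

**Corollary 2.** *For $Z$ in the Euclidean unit ball, with probability at least $1-\eta$, simultaneously for all $\pi\in(0,1]$,*
$$\sup_{\|u\|_2\le1}\big|\widehat{\mathrm{CVaR}}_\pi(u^\top Z)-\mathrm{CVaR}_\pi(u^\top Z)\big|\le C\sqrt{\frac{\log(e/\pi)+H}{\pi N}}.$$
*The term $\log(e/\pi)$ cannot be replaced by one of smaller order as $\pi\to0$.*

## 7 CONCLUSIONS

We determined the rate at which attack strength can be exchanged for Wasserstein radius in robust LR. Our results concern orders of magnitude. The constants are not optimized, and we report no experiments. It remains open whether the same exchange is possible over an intersection of two balls. At our radii the balls need not contain $\mathbb P^0$, so a certificate for each ball does not automatically pass to their intersection.

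## A NOTATION

We write $s_+=\max\{s,0\}$, $[N]=\{1,\dots,N\}$ and $1/p+1/p^\star=1$. Unmarked norms are Euclidean, logarithms are natural, and $1/0=\infty$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Mutual information is $I(\cdot\,;\cdot)$ and relative entropy is $\mathrm{KL}$. We use the Donsker–Varadhan formula $\log\mathbb E_Pe^f=\sup_Q\{\mathbb E_Qf-\mathrm{KL}(Q\|P)\}$.

## B MISSING PROOFS

### B.1 Proof of Observation 1

Move a mass $m\le 1/N$ from one sample over a distance $\varepsilon/m$, in the direction that increases $-y\beta^\top x$ fastest. Since $\varphi(s)/s\to1$ as $s\to\infty$, the expected loss increases by $\varepsilon\|\beta\|_{q^\star}$ in the limit $m\to0$. Conversely, under Assumption 1, every sample $(x^i,y^i)$ satisfies
$$\ell^\alpha_\beta(x,y)-\ell^\alpha_\beta(x^i,y^i)\le\|\beta\|\big(\|x-x^i\|+2\cdot\mathbb 1[y\ne y^i]\big).$$
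Integrating over a coupling and using $\kappa\ge2$ gives "$\le$". ∎

### B.2 Proof of Proposition 1

Let $h=\min\{1,H/(2N)\}$, $\gamma=\max\{8\delta,\sqrt h\}\le1$ and $\pi=h/(8\gamma^2)\le1/8$. The hypothesis implies $\varepsilon<h/(24\gamma)=\gamma\pi/3\le1/24$. Under $\mathbb P^0$, let $y=1$, and let $x=-1$ with probability $\pi$ and $x=1$ otherwise. Let $\pi_N$ be the empirical frequency of $x=-1$, and let $A=\{\pi_N\le(1-\gamma)\pi\}$.

A binomial variable with $N$ trials and success probability above $1/N$ is at least its mean with probability above $1/4$ (Greenberg and Mohri, 2014). Apply this to the number of samples with $x=1$. It shows that $A$ has probability at least $1/4$ when $\pi$ is replaced by $(1-\gamma)\pi$ in the sampling law. The likelihood ratio of the modified sample law to the original one has second moment $(1+\gamma^2\pi/(1-\pi))^N\le e^{H/14}$. By Cauchy–Schwarz and $H\ge\log20$, the probability of $A$ under $\mathbb P^0$ is at least $e^{-H/14}/16>\eta$.

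Work on $A$, and put $\alpha'=\alpha+\delta\le3/8$. The objective is convex and coercive, and its right derivative at zero is $(-1+\alpha'+2\pi_N)/2+\varepsilon<0$. So every minimizer $\beta$ is positive. Set
$$g_1=(1-\pi_N)\,\varphi'(-(1-\alpha')\beta),\qquad g_2=\pi_N\,\varphi'((1+\alpha')\beta)\le\pi.$$
Stationarity reads $(1-\alpha')g_1=(1+\alpha')g_2+\varepsilon$, whence $g_1+g_2\le4\pi+2\varepsilon$. Convexity of $\varphi$ and the identity $\varphi(\beta)-\varphi(-\beta)=\beta$ give
$$\mathbb E_{\mathbb P_N}[\ell^{\alpha'}_\beta-\ell^\alpha_\beta]\le\delta\beta(4\pi+2\varepsilon),$$
$$R_\alpha(\beta)-\mathbb E_{\mathbb P_N}[\ell^\alpha_\beta]=(\pi-\pi_N)\big[\varphi(\beta+\alpha\beta)-\varphi(-\beta+\alpha\beta)\big]\ge\gamma\pi\beta.$$
Hence $R_\alpha(\beta)-\mathrm{DR}_{\alpha',\varepsilon}(\beta)\ge\beta(\gamma\pi/2-5\varepsilon/4)>0$. ∎

### B.3 Proof of Proposition 2

Let $m=\lfloor1/(16\delta^2)\rfloor\ge4$, $D=N/m\ge16N\delta^2$ and $M=\lceil4N/\log D\rceil$. Under $\mathbb P^0$, let $y=1$ and $x=(e_0+e_j)/\sqrt2$, where $e_0,\dots,e_M$ are orthonormal and $j$ is uniform on $[M]$.

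The number $U$ of indices absent from the sample satisfies
$$\mathbb EU\ge Me^{-2N/M}\ge4m\sqrt D/\log D\ge4m.$$
Absences are pairwise negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. By Chebyshev's inequality, with probability at least $8/9$ there is a set $T$ of $m$ absent indices.

Put $a=\sqrt2(\alpha+\delta)\le1/\sqrt2$ and $u=ae_0-\sqrt{(1-a^2)/m}\,\sum_{j\in T}e_j$. Then $\|u\|=1$, and every sample has $u^\top x=\alpha+\delta$. For $j\in T$ we have $u^\top x\le\alpha+\delta-1/(2\sqrt m)\le\alpha-\delta$. Therefore, for $b>0$,
$$\mathrm{DR}_{\alpha+\delta,\varepsilon}(bu)=\log2+\varepsilon b,\qquad R_\alpha(bu)\ge b\,\delta m/M.$$
Letting $b\to\infty$ shows that validity requires $\varepsilon\ge\delta m/M$. The claim follows from $m\ge1/(32\delta^2)$, $M\le8N/\log D$ and $D\ge e+N\delta^2$. ∎

### B.4 Proof of Proposition 3

We first prove three lemmas about fixed vectors $a_1,\dots,a_N$ in the Euclidean unit ball. Throughout, $\theta_j=2^{-j}$. The first lemma bounds the cost of changing a set of active samples.

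**Lemma 1.** *Fix $\lambda>0$, weights $0<\gamma_j\le\lambda/4$, and sets $K_0=\emptyset,K_1,\dots,K_J\subseteq[N]$. Let $\Delta_j=K_j\triangle K_{j-1}$. For $\sigma\in\{\pm1\}^N$ define*
$$F_j(w)=\sum_{i\in K_j}\sigma_iw^\top a_i-\sum_{l\le j}\gamma_l\sum_{i\in\Delta_l}(w^\top a_i)^2-\frac\lambda2\|w\|^2,\qquad\Phi_j=\max_wF_j(w),$$
*where $w$ is unconstrained. If $\sigma$ is uniform, then for every $j\ge1$,*
$$\mathbb E\exp\big(\gamma_j(\Phi_j-\Phi_{j-1}-|\Delta_j|/\lambda)\big)\le1.$$

*Proof.* Write $\gamma=\gamma_j$. We pass from $F_{j-1}$ to $F_j$ by first removing $B=K_{j-1}\setminus K_j$ and then inserting the indices of $K_j\setminus K_{j-1}$ one at a time.

The removal produces $G(w)=F_{j-1}(w)-\sum_{i\in B}[\sigma_iw^\top a_i+\gamma(w^\top a_i)^2]$. The signs $\sigma_B$ cancel in $G$, so its maximizer $g$ does not depend on them. Moreover,
$$\max G-\Phi_{j-1}\le G(g)-F_{j-1}(g)=-\sum_{i\in B}\big[\sigma_ig^\top a_i+\gamma(g^\top a_i)^2\big].\tag{1}$$

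Now let $G$ be the current function just before $i$ is inserted, and let $g$ be its maximizer. Neither depends on $\sigma_i$ or on the signs inserted later. Put $s=w^\top a_i$ and $s_0=g^\top a_i$. Strong concavity gives $G(w)\le G(g)-\lambda(s-s_0)^2/2$. We also have
$$\sigma_i(s-s_0)\le\frac1\lambda+\frac\lambda4(s-s_0)^2,\qquad\frac\gamma2s_0^2\le\gamma s^2+\frac\lambda4(s-s_0)^2.$$
Adding these three inequalities yields
$$\max_w\{G(w)+\sigma_is-\gamma s^2\}-\max G-\frac1\lambda\le\sigma_is_0-\frac\gamma2s_0^2.\tag{2}$$

Sum (1) and all instances of (2), multiply by $\gamma$, and exponentiate. Integrate out the inserted signs in reverse order, and then $\sigma_B$. Since $\cosh z\le e^{z^2/2}$, each integration contributes a factor of at most one. ∎

The second lemma describes a random vector $W$ at all scales. For approximations $V_0=0,V_1,\dots,V_J$, define the normalized large errors
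$$r_{ji}=(W-V_j)^\top a_i,\qquad\chi_{ji}=\frac{r_{ji}^2}{\theta_j^2}\,\mathbb 1\big[|r_{ji}|>2\theta_j\big],\qquad X=\sum_{j=1}^J\sum_{i=1}^N\chi_{ji}.$$
Note that $\chi_{0i}=0$ when $\|W\|\le1$.

**Lemma 2.** *Let $W$ take finitely many values in the unit ball, let $\rho\ge e$, and put $L=\log\rho$. For every $J$, one can generate $V_1,\dots,V_J$ from $W$ and independent randomness so that*
$$\sum_{j=1}^J\theta_j^2\,I(W;V_1,\dots,V_j)\le CL,\qquad\mathbb EX\le15N/\rho.$$

*Proof.* Let $k=N/\rho$. Use coordinates in which $\sum_ia_ia_i^\top$ is diagonal, with entries $c_l$, and put $m_l=\mathbb EW_l^2$. Then $\sum_lc_l\le N$ and $\sum_lm_l\le1$. At level $j$, call the coordinate $l$ *low* if $c_l<k\theta_j^2$, *high* if $c_l\ge N\theta_j^2$, and *middle* otherwise.

*Low coordinates.* We set these coordinates of $V_j$ to zero. Their normalized expected squared error, summed over samples and levels, is
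$$\sum_lm_lc_l\sum_{j:\,k\theta_j^2>c_l}\theta_j^{-2}\le4k/3.\tag{3}$$

*High coordinates.* Put $z_{jl}=N\theta_j^2/c_l\le1$. We set coordinate $l$ of $V_j$ to $W_l$ plus independent centered Gaussian noise of variance $\theta_j^2z_{jl}/\rho$. Call the vector of these coordinates $Y_j$. Over the levels at which $l$ is high, $\sum_jz_{jl}\le4/3$ and $\sum_j\sqrt{z_{jl}}\le2$. The normalized expected squared error is therefore
$$\sum_l\sum_jc_lz_{jl}/\rho\le4k/3.\tag{4}$$
By the Gaussian channel bound, with sums over the high coordinates,
$$\theta_j^2I(W;Y_j)\le\sum_l\frac{c_lz_{jl}}{2N}\log\Big(1+\frac{Nm_l}{c_l}\cdot\frac{\rho}{z_{jl}^2}\Big)\le\sum_l\frac{c_lz_{jl}}{2N}\Big(\frac{Nm_l}{c_l}+L+\frac2{\sqrt{z_{jl}}}\Big).$$
Summing over $j$ gives
$$\sum_j\theta_j^2I(W;Y_j)\le CL.\tag{5}$$

*Middle coordinates.* Let $P_j$ project onto these coordinates, and put $N_j=\sum_i\|P_ja_i\|^2$. Each coordinate is middle for at most $1+\log_4\rho\le2L$ levels, so $\sum_jN_j\le2LN$.

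We maintain a vector $v$, which starts at zero and is carried from each level to the next. At level $j$, put $b_i=P_ja_i$ and repeat the following steps.

1. Compute $t_i=(W-v)^\top b_i$ and $A=\sum_it_i^2\,\mathbb 1[|t_i|>\theta_j]$. If $A\le\theta_j^2N_j/(\rho L)$, send the message "stop" and end the level.
2. Otherwise, draw $i$ with probability $t_i^2\,\mathbb 1[|t_i|>\theta_j]/A$. Let $h=|t_i|/\|b_i\|>\theta_j$, and let $m\ge0$ be the integer with $h/2<2^m\theta_j\le h$.
3. Send the message $(i,\operatorname{sign}t_i,m)$, and add $\operatorname{sign}(t_i)\,2^m\theta_j\,b_i/\|b_i\|$ to $v$.

Each update reduces $\|W-v\|^2$ by at least $3h^2/4$. Hence every level ends, and
$$\sum_{\text{all updates at all levels}}h^2\le4/3.\tag{6}$$
At the end of level $j$ we set $V_j=P_jv+Y_j$. The terminal values $A_j$ of $A$ satisfy
$$\sum_jA_j/\theta_j^2\le2k.\tag{7}$$

*The error bound.* Write $r_{ji}=t_i+t_i'$, where $t_i$ is the terminal middle error and $t_i'$ comes from the other coordinates. If $|t_i|\le\theta_j$ and $|r_{ji}|>2\theta_j$, then $|r_{ji}|\le2|t_i'|$. So in all cases
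$$\theta_j^2\chi_{ji}\le2t_i^2\,\mathbb 1[|t_i|>\theta_j]+4(t_i')^2.$$
Now (3), (4) and (7) give $\mathbb EX\le4k+32k/3\le15k$.

*The information bound.* At level $j$, consider the reference law on messages that gives mass $1/2$ to "stop" and mass $2^{-m-3}\|b_i\|^2/N_j$ to each $(i,\pm,m)$. It does not depend on $W$. If $N_j=0$, only "stop" occurs.

Against this law, a stop has log-likelihood ratio $\log2$. An update occurs only when $A>\theta_j^2N_j/(\rho L)$, so its log-likelihood ratio is
$$\log\frac{2^{m+3}h^2N_j}{A}\le\log\big(8\rho L(h/\theta_j)^3\big)\le\frac{4Lh^2}{\theta_j^2}.$$
Let $M_j$ be the transcript through level $j$. Mutual information is at most the expected log-likelihood ratio against any law that does not depend on $W$. Thus
$$I(W;M_j)\le\sum_{j'\le j}\Big(\log2+\frac{4L}{\theta_{j'}^2}\,\mathbb E\sum_{\text{updates at level }j'}h^2\Big).$$
Since $\sum_{j\ge j'}\theta_j^2\le4\theta_{j'}^2/3$, inequality (6) gives $\sum_j\theta_j^2I(W;M_j)\le CL$.

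Finally, $M_j,Y_1,\dots,Y_j$ determine $V_1,\dots,V_j$ and are independent given $W$. Hence
$$I(W;V_1,\dots,V_j)\le I(W;M_j)+\sum_{j'\le j}I(W;Y_{j'}).$$
The same geometric sum and (5) complete the proof. ∎

The third lemma combines the first two.

**Lemma 3.** *Let $\tau\le1$ be an integer power of two. Put $f_{+1}(s)=(s-\tau)_+$, $f_{-1}(s)=-(s+\tau)_+$, and*
$$S=\max_{\|w\|\le1}\sum_{i=1}^Nf_{\sigma_i}(w^\top a_i).$$
*For uniform signs, $\mathbb E\exp(c\tau S)\le e+N\tau^2$.*

*Proof.* Let $\rho=e+N\tau^2$ and $L=\log\rho$. Give $\sigma$ an arbitrary law, with relative entropy $\mathcal K$ from the uniform law. By the Donsker–Varadhan formula, it suffices to show
$$\mathbb ES\le C(L+\mathcal K)/\tau.\tag{8}$$
Let $W=W(\sigma)$ be a maximizer, and put $s_i=W^\top a_i$. Choose $J$ with $\theta_J=\tau/8$, apply Lemma 2, and define
$$K_j=\{i:V_j^\top a_i>6\theta_j\},\qquad\Delta_j=K_j\triangle K_{j-1}.$$

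*Step 1: linearization.* For $i\in K_J$ we use $f_{\sigma_i}(s_i)\le\sigma_is_i-\tau/2+(\tau/2-s_i)_+$. For $i\notin K_J$ we use $f_{\sigma_i}(s_i)\le(s_i-\tau)_+$. In both cases the positive part is at most $(|r_{Ji}|-2\theta_J)_+\le\tau\chi_{Ji}$. Therefore
$$S\le\sum_{i\in K_J}\sigma_is_i-\frac\tau2|K_J|+\tau X.\tag{9}$$

*Step 2: counting changes.* We claim that
$$T:=\sum_{j=1}^J\sum_{i\in\Delta_j}\Big(1+\frac{s_i^2}{\theta_j^2}\Big)\le514\,(|K_J|+X).\tag{10}$$
For $i\in\Delta_j$, put $\zeta=\chi_{ji}+\chi_{j-1,i}$. Either $\zeta=0$ or $\zeta>4$.

Suppose $\zeta>4$. Then $|r_{ji}|$ and $|r_{j-1,i}|$ are both at most $2\theta_j\sqrt\zeta$. One of the two estimates $V_j^\top a_i$ and $V_{j-1}^\top a_i$ is positive, and the other is at most $12\theta_j$. So $|s_i|\le8\theta_j\sqrt\zeta$, and the summand is at most $65\zeta$. These summands total at most $130X$.

Suppose $\zeta=0$. Then $i$ cannot be leaving the set, since this would require both $s_i>8\theta_j$ and $s_i\le8\theta_j$. So $i$ enters, and $4\theta_j<s_i\le16\theta_j$. For a given $i$, this happens at no more than two levels, each contributing at most $257$. An index that enters either belongs to $K_J$ or leaves later, and leaving forces $\sum_j\chi_{ji}>4$. There are thus at most $|K_J|+X/4$ such indices. This proves (10).

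*Step 3: chaining.* Let $c_0=1/1028$, $\gamma_j=c_0\tau/\theta_j^2$ and $\lambda=1/(c_0\tau)$. Then $\gamma_j\le64c_0/\tau\le\lambda/4$.

Lemma 1 holds for every fixed sequence of sets. It therefore holds under the product of the uniform law of $\sigma$ and the marginal law of $(K_1,\dots,K_j)$. By data processing, the relative entropy of the actual joint law from this product is
$$\mathcal K+I(\sigma;K_1,\dots,K_j)\le\mathcal K+I(W;V_1,\dots,V_j).$$
The Donsker–Varadhan formula gives
$$\mathbb E[\Phi_j-\Phi_{j-1}]\le c_0\tau\,\mathbb E|\Delta_j|+\frac{\theta_j^2}{c_0\tau}\big(\mathcal K+I(W;V_1,\dots,V_j)\big).$$
Sum over $j$, and use $\Phi_0=0$, $\Phi_J\ge F_J(W)$, $\|W\|\le1$ and Lemma 2. We obtain
$$\mathbb E\sum_{i\in K_J}\sigma_is_i\le c_0\tau\,\mathbb ET+\frac{C(L+\mathcal K)}\tau.$$
By (10), $c_0\tau T\le\frac\tau2(|K_J|+X)$. The terms in $|K_J|$ therefore cancel in (9), which leaves
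$$\mathbb ES\le\tfrac32\tau\,\mathbb EX+C(L+\mathcal K)/\tau.$$
Since $\mathbb EX\le15N/\rho\le15/\tau^2$, this proves (8). ∎

We now prove the proposition. Let $D(\delta)$ be the supremum of $\mathbb E_\mu(u^\top Z-t)_+-\mathbb E_\nu(u^\top Z-t+\delta)_+$ over $u$, $t$ and both orders. The function $D$ is nonincreasing, and
$$D(0)\le2,\qquad D(0)\le D(\delta)+\delta,\qquad D(\delta)\le0\ \text{ for }\delta\ge2.$$
For $t>1$ the difference is nonpositive, and for $t<-1$ it equals its value at $t=-1$. So only $|t|\le1$ matters.

*Removing the threshold.* Let $\tau\le1/4$ be a power of two and let $\delta=8\tau$. The vectors $a=(Z,-1)/\sqrt2$ and $w=(u,\,t-4\tau)/(2\sqrt2)$ lie in the unit ball, and $w^\top a=(u^\top Z-t)/4+\tau$. For a fixed order, the difference is thus at most $4\Gamma/N$, where
$$\Gamma=N\sup_{\|w\|\le1}\big\{\mathbb E_\mu f_{+1}(w^\top a)+\mathbb E_\nu f_{-1}(w^\top a)\big\}.$$

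*Symmetrization.* By Jensen's inequality, replacing the true law with a second independent sample can only increase $\mathbb Ee^{c\tau\Gamma/2}$. Exchange the $i$th points $a_i,a_i'$ of the two samples according to an independent uniform sign $\sigma_i$. This preserves their joint law and turns the $i$th summand into $f_{\sigma_i}(w^\top a_i)+f_{-\sigma_i}(w^\top a_i')$. Splitting the supremum, and applying Cauchy–Schwarz and Lemma 3 conditionally on the samples, gives
$$\mathbb Ee^{c\tau\Gamma/2}\le e+N\tau^2.$$
By Markov's inequality, $\Gamma\le C(H+\log(e+N\tau^2))/\tau$ except with probability $\eta/(4(e+N\tau^2))$.

*All shifts at once.* Over both orders and all powers of two with $N\tau^2\ge1$, these probabilities sum to less than $\eta$. Outside the exceptional events, monotonicity gives
$$D(\delta)\le C\,\frac{H+\log(e+N\delta^2)}{N\delta}\qquad\forall\delta\ge16/\sqrt N.\tag{11}$$
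Taking $\delta_0=16\sqrt{H/N}$, we obtain $D(\delta)\le D(0)\le\delta_0+D(\delta_0)\le C\sqrt{H/N}$ for every $\delta\ge0$. This also extends (11) to $\delta<16/\sqrt N$, where its fraction is at least $\sqrt{H/N}/16$. Together with $D\le2$, we conclude that $D(\delta)\le C\psi(\delta)$. ∎

### B.5 Proof of Theorem 1

The function $\varphi''$ is a probability density, and $\varphi(s)=\int(s-t)_+\varphi''(t)\,dt$. Let $Z=-yx$, and write $\beta=bu$ with $\|u\|=1$ and $b>0$; the case $\beta=0$ is trivial. Then
$$\ell^\alpha_\beta(x,y)=b\int(u^\top Z+\alpha-t/b)_+\,\varphi''(t)\,dt.\tag{12}$$
Let $C_0$ be the constant of Proposition 3. Integrating that proposition in both orders gives
$$R_\alpha(\beta)\le\mathbb E_{\mathbb P_N}[\ell_\beta^{\alpha+\delta}]+\varepsilon(\delta)b,\qquad\mathbb E_{\mathbb P_N}[\ell_\beta^{\alpha+\delta}]\le R_{\alpha+2\delta}(\beta)+\varepsilon(\delta)b.$$
With Observation 1, this proves (i) and the upper bound in (ii).

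For the lower bound, let $A=\min\{1,\sqrt{H/N},H/(N\delta)\}$. Validity is monotone in the radius, so Proposition 1 gives $A\le384\,\varepsilon^\star$. If $N\delta^2<1$, then $\log(e+N\delta^2)\le H$, and so $\psi(\delta)\le2A\le768\,\varepsilon^\star$. Otherwise Proposition 2 gives
$$\psi(\delta)\le A+\frac{\log(e+N\delta^2)}{N\delta}\le640\,\varepsilon^\star.\qquad∎$$

### B.6 Proof of Proposition 4

The case $\delta\ge2$ holds with $\varepsilon=0$. Otherwise, decrease $\delta$ by a factor of at most two so that $\tau=\delta/36$ is a power of two. For $\|u\|_{p^\star}\le1$ and $|t|\le1$, use $a=(Z,-1)/6$ and $w=(u,\,t-\delta/2)/3$. Since $\|Z\|_{\bar p}\le e$, we have $\|a\|_{\bar p}\le1$. Also $\|w\|_{\bar p^\star}\le1$ and $w^\top a=(u^\top Z-t)/18+\tau$.

The function $\Omega(w)=(\bar p-1)\|w\|_{\bar p^\star}^2/2$ is 1-strongly convex for $\|\cdot\|_{\bar p^\star}$ (Ball et al., 1994). Hence its conjugate $\Omega^*$ is 1-smooth for $\|\cdot\|_{\bar p}$. Lemma 1 holds, with the same proof, when $\lambda\Omega(w)$ replaces $\lambda\|w\|^2/2$.

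We replace Lemma 2 by the $p$-norm perceptron (Grove et al., 2001). Start from $g=0$ and maintain $v=\nabla\Omega^*(g)$. At level $j$, while some $i$ has $|(W-v)^\top a_i|>\theta_j$, add $\operatorname{sign}((W-v)^\top a_i)\,\theta_ja_i$ to $g$. Then set $V_j=v$, so that $X=0$.

The nonnegative quantity $\Omega(W)+\Omega^*(g)-g^\top W$ starts below $\bar p/2$. By smoothness, each update at level $j$ reduces it by at least $\theta_j^2/2$. The numbers $n_j$ of updates thus satisfy $\sum_j\theta_j^2n_j\le\bar p$. Give reference mass $1/(4N)$ to each signed index and $1/2$ to "stop". As in Lemma 2, this yields
$$\sum_j\theta_j^2I(W;V_1,\dots,V_j)\le C\bar p\log N.$$

The proof of Lemma 3, with $S$ maximized over $\|w\|_{\bar p^\star}\le1$, now gives $\log\mathbb Ee^{c\tau S}\le C\bar p\log N$. Symmetrization, Markov's inequality, (12) with $b=\|\beta\|_{p^\star}$, and Observation 1 conclude the proof as before. ∎

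### B.7 Proof of Corollary 1

Fix $\beta\ne0$, as the case $\beta=0$ is trivial. Write $b=\|\beta\|$ and $R=R_\alpha(\beta)$, and take $\delta=\min\{1/b,\sqrt{\Lambda/(NR)}\}$.

If $b\ge1/2$, then $\delta\le2$. Otherwise $R\ge\varphi(-1/2)$, so $N\delta^2\le C\Lambda$. In both cases $\varepsilon(\delta)\le C\Lambda/(N\delta)$. Since $\varphi'\le\varphi$ and $\delta b\le1$, we have $R_{\alpha+2\delta}(\beta)\le e^{2\delta b}R\le(1+7\delta b)R$. Theorem 1(i) then bounds the certificate by
$$R+7\delta bR+\frac{Cb\Lambda}{N\delta}.$$
Substituting $\delta$ proves the claim. ∎

### B.8 Proof of Corollary 2

Divide the inequality of Proposition 3 by $\pi$, add $t$, and minimize over $t$. Using both orders, the deviation is at most $\delta+C\psi(\delta)/\pi$ for every $\delta$. Put $\Lambda_\pi=\log(e/\pi)+H$ and $\delta=\sqrt{\Lambda_\pi/(\pi N)}$. Then $\log(e+N\delta^2)\le2\Lambda_\pi$, so $\psi(\delta)/\pi\le3\delta$. This proves the bound.

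For sharpness, take $Z=x$ in the construction of Appendix B.3, with $u=m^{-1/2}\sum_{j\in T}e_j$ and $\pi=m/M$. The empirical conditional value-at-risk is $0$, and the true one is $(2m)^{-1/2}=(2\pi M)^{-1/2}$. As $D\to\infty$, we have $M\asymp N/\log D$ and $\log(1/\pi)\asymp\log D$. With probability at least $8/9$, the deviation is therefore at least $c\sqrt{\log(1/\pi)/(\pi N)}$. ∎
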